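# The Value of Nonstationary State Feedback for Lifted LPV Systems Under Uncertain Initial Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the initial state of a linear parameter-varying (LPV) plant is uncertain, a controller that varies in time during its first $h$ steps can outperform a stationary one. This paper determines by how much, and how large $h$ must be, for the convex state-feedback synthesis of Sinha and Farhood. Let $\gamma_h$ be the level certified with horizon $h$, and let $\gamma_*$ be its limit. Suppose that the initial set is a product of $a$ unit balls, and that the performance output determines the state and control and dominates the state in norm. Then, in every dimension,

$$\gamma_h^2-\gamma_*^2\le\min\{(\gamma_*^2-a)^2,\ 2\pi^2\gamma_*^6/h^2\}.$$

The first term is the exact worst case for $h=0$. For $a=1$, $\gamma_*^2\ge12$, and unrestricted dimension, the bound is tight up to an absolute factor for every $h$. Over the same class of plants, the best actual performance of stationary linear feedback has worst-case order $\gamma_*^2$ for static controllers and $\gamma_*^{3/2}$ for dynamic ones. The upper bounds on $\gamma_h$ extend, with an open-loop constant, to detectable outputs that weight only the original state and the control.

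**Keywords:** lifted models · nonstationary LPV control · uncertain initial conditions · eventually periodic synthesis · performance limits

## 1 Introduction

For a linear time-invariant (LTI) plant that starts at rest, time-varying linear control does not improve the optimal induced norm [2, 3]. An uncertain initial state changes this, because it singles out one instant. In $H_\infty$ control with transients, the output-feedback solution is time-varying, although the state-feedback solution for an LTI plant is still time-invariant [4]. Farhood and Dullerud exploited this effect through eventually periodic controllers [5], and they developed synthesis conditions for nonstationary LPV systems [6].

Building on Farhood's extension of this approach to LPV plants, Sinha and Farhood [1] design state feedback for lifted LPV models of nonlinear systems. Their controller varies in time for $h$ steps and is stationary afterwards. They increase $h$ until the improvement becomes insignificant. In their aircraft example, $h=2$ improves the analyzed performance level by about 14%. In their double pendulum example, it brings no improvement. How large can the improvement be? How long can it take to appear? Does it come from a better controller, or only from a better certificate?

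To our knowledge, the existing answers are qualitative. Longer horizons cannot hurt [1], and eventually periodic solutions suffice for certain matrix inequalities if the horizon may be lengthened [7]. Averaging over time shifts gives time-invariant solutions when the initial state is zero [3, 8], but it loses the bound at time zero. Relaxed dynamic programming gives convergence rates for value iteration [9], where policies and value functions are unrestricted. Li and Zhou [10] recently found sharp gaps between quadratic Lyapunov bounds and the transient peaks of a single matrix, without control or scheduling.

This paper makes three contributions. It bounds the certified benefit of any horizon, it shows that memory recovers part of that benefit without time variation, and it constructs plants that match these bounds. The table gives the worst case over normalized plants (Section 2.2) with one initial ellipsoid and $\gamma_*=\gamma\ge\sqrt{12}$. The dimension is unrestricted, and all implied constants are absolute.

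| Linear controller | Best certified level | Best actual level |
|---|---|---|
| Static, stationary | exactly $\sqrt{\gamma^4-\gamma^2+1}$ | $\Theta(\gamma^2)$ |
| Static, horizon $h$ | $\gamma_h^2-\gamma^2=\Theta\big(\gamma^6/(\gamma^2+h^2)\big)$ | $\Theta\big(\gamma+\gamma^3/(\gamma+h)\big)$ |
| Dynamic, stationary | not considered | $\Theta(\gamma^{3/2})$ |

The proofs divide the state among copies of a nonstationary controller that were started at different times. Several ingredients are borrowed. Dividing a state among controllers by parallel sums [11] underlies composite Lyapunov functions [12] and interpolation in predictive control [13]. The sine–cosine handover in Section 3 is modeled on the IMS localization formula [14]. The controller in Section 4 reconstructs disturbances as in system level synthesis [15].

Section 2 sets up the problem. Section 3 proves the bounds on the certified level, and Section 4 treats dynamic controllers. The extremal plants are given in Section 5. Sections 6 and 7 discuss limitations and conclude.

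## 2 Preliminaries

### 2.1 Notation

The Euclidean norm is $|\cdot|$, the $\ell_2$-norm is $\|\cdot\|$, and $|z|_X^2=z^TXz$. Given matrices $Y_j\succ0$ and weights $w_j\ge0$ with $0<W=\sum_jw_j\le1$, the weighted parallel sum is $\langle Y_j\rangle=(\sum_jw_jY_j^{-1})^{-1}$. Infinite families will have only finitely many distinct members. Least squares gives

$$|z|^2_{\langle Y_j\rangle}=\min\Big\{\sum_j|\zeta_j|^2_{Y_j}\ :\ \sum_j\sqrt{w_j}\,\zeta_j=z\Big\}.\tag{1}$$

For a positive semidefinite quadratic form $Q$, the Cauchy–Schwarz inequality gives

$$Q\Big(\sum_j\sqrt{w_j}\,\zeta_j\Big)\le W\sum_jQ(\zeta_j).\tag{2}$$

In particular, a common positive semidefinite lower bound of the $Y_j$ is a lower bound of $\langle Y_j\rangle$.

### 2.2 Plants and Controllers

The lifted LPV plant of [1] is

$$z_{k+1}=Az_k+B_0\tilde u_k+\sum_{i=1}^pB_i\delta_k^{[i]}\tilde u_k,\qquad \tilde u_k=(u_k,d_k),\qquad e_k=C_ez_k+D_eu_k,\tag{3}$$

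with $|\delta_k^{[i]}|\le1$. The controller measures $z_k$ and $\delta_k$. The initial state lies in a product of $a$ nondegenerate ellipsoids, where $a=2$ for the lifted models of [1]. We choose coordinates in which $z_0=(\xi_1,\dots,\xi_a)$ with $|\xi_i|\le1$.

Two classes of outputs are considered.

- The plant is **normalized** if $[C_e\ \ D_e]$ has full column rank and $|e|\ge|z|$ for all $(z,u)$. Given the rank condition, the inequality only fixes the unit of $e$.
- The plant is **detectable** if $(C_e,A)$ is detectable, $D_e$ has full column rank, and $C_e^TD_e=0$. The output used in [1] satisfies the last two conditions when its input weights are nonzero.

A *static controller with horizon $h$* is $u_k=K_k(\delta_k)z_k$, with $K_k=K_h$ for $k\ge h$. It is *stabilizing* if $K_h$ exponentially stabilizes (3) for every parameter trajectory. A *dynamic stationary controller* is

$$\chi_{k+1}=A_c(\delta_k)\chi_k+B_c(\delta_k)z_k,\qquad u_k=C_c(\delta_k)\chi_k+D_c(\delta_k)z_k,\qquad\chi_0=0.$$

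The dependence on $\delta_k$ is arbitrary in both cases. The *actual level* $J$ of a controller is the supremum of $\|e\|$ over admissible $z_0$ and $\delta$ and over $\|d\|\le1$.

### 2.3 Synthesis Conditions

Replace $\delta^{[i]}\tilde u$ by a free variable $\vartheta_i$, and put

$$z^+=Az+B_0\tilde u+\sum_iB_i\vartheta_i,\qquad\varphi=(\tilde u,\dots,\tilde u).$$

Write $(z^+,\varphi,e)=H(z,\vartheta,d)+H_uu$. Let $H_2$ consist of the columns of $H$ that multiply $(\vartheta,d)$, and let the columns of $N_R$ be a basis of $\operatorname{Ker}H_u^T$. After Schur complements, the conditions of [1, Theorem 1], written for $a$ blocks, are

$$\begin{gathered}
b+\textstyle\sum_if_{1i}+f_2<2\gamma,\qquad R_0(0)^{-1}\prec\operatorname{diag}(f_{1i}I),\\
N_R^T\big\{H\operatorname{diag}(R_0(k),\bar R(k),gI)H^T-\operatorname{diag}(R_0(k+1),\bar R(k),bI)\big\}N_R\prec0,\\
H_2^T\operatorname{diag}(R_0(k+1)^{-1},\bar S(k),tI)H_2\prec\operatorname{diag}(\bar S(k),f_2I),\\
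\bar R(k)^{-1}\preceq\bar S(k),\qquad gf_2\ge1,\qquad tb\ge1,
\end{gathered}\tag{4}$$

for $0\le k\le h$, with $R_0(h+1)=R_0(h)$. All variables are positive definite, and $\bar R,\bar S$ have $p$ diagonal blocks. Let $\gamma_h$ be the infimal feasible $\gamma$. This sequence is nonincreasing, and its limit $\gamma_*$ is assumed finite.

We use an equivalent dissipation form. Let $E$ be a positive semidefinite quadratic form in $(z,u,\vartheta,d)$, with $E=|e|^2$ unless stated otherwise. Define

$$\sigma_L=\sum_i\big(|\tilde u|_{L_i}^2-|\vartheta_i|_{L_i}^2\big),\qquad \mathcal D_L=|z^+|^2_{X^+}-|z|_X^2+E-f|d|^2+\sigma_L.$$

For $X,X^+\succ0$ and $f>0$, write $X\to_fX^+$ if there are multipliers $0\prec L_i\preceq S_i$ such that:

- **(A)** for every $(z,\vartheta,d)\ne0$, some $u$ gives $\mathcal D_L<0$;
- **(B)** $\mathcal D_S<0$ whenever $z=0$, $u=0$, and $(\vartheta,d)\ne0$.

The relation persists when $f$ increases or $X^+$ decreases. An *$h$-certificate* is a sequence with $X_k\to_fX_{k+1}$ for all $k$ and $X_k=X_h$ for $k\ge h$, together with a bound $X_0\preceq\operatorname{diag}(\alpha_1I,\dots,\alpha_aI)$. Its *cost* is $\alpha=f+\sum_i\alpha_i$.

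The next lemma collects standard gain-scheduling facts; compare [1, 16].

**Lemma 1.**

1. *The infimal cost of an $h$-certificate is $\gamma_h^2$.*
2. *If $X\to_fX^+$, there is a continuous rational gain $K(\delta)$ such that one step of (3) with $u=K(\delta)z$ satisfies*
$$|z^+|_{X^+}^2+|e|^2\le|z|_X^2+f|d|^2.\tag{5}$$
3. *For a normalized plant, the infimum in part 1 does not decrease if we also admit weak certificates. In these, $X_k,L_i\succeq0$ and $f\ge0$, and each step satisfies $\mathcal D_L\le0$ for all $(z,\vartheta,d)$ under some linear feedback $u=K_kz$.*

**Proof.** (1) We may take $g=1/f_2$ and $t=1/b$. For $\mathcal R\succ0$,

$$\min_u|Hv+H_uu|^2_{\mathcal R^{-1}}=v^TH^TN_R(N_R^T\mathcal RN_R)^{-1}N_R^THv.$$

By a Schur complement, the second line of (4) is therefore (A), with $X_k=bR_0(k)^{-1}$, $L=b\bar R^{-1}$, and $f=bf_2$. The third line is (B) with $S=b\bar S$. With $\alpha_i=bf_{1i}$, the first inequality reads $b+\alpha/b<2\gamma$. Minimizing over $b$ proves the claim.

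(2) The minimizing $u$ in (A) is linear in $(z,\vartheta,d)$. Fix $\delta$. The linear equations $\vartheta_i=\delta^{[i]}\tilde u$ imply $\sigma_L\ge0$, so by (A) they have no nonzero solution when $(z,d)=0$. They are thus solvable for every $(z,d)$.

Let $q(z,u,d)$ be the left side of (5) minus the right side, with $u$ free. We have shown that $\max_d\min_uq\le0$. The form is strictly convex in $u$, and it is strictly concave in $d$ by (B). Its unique saddle point is linear in $z$ and rational in $\delta$, and it supplies $K(\delta)$.

(3) Taking $(\vartheta,d)=0$ shows that $X_k\succeq I$. Multiply the certificate and its multipliers by $1+\varepsilon$, add $\varepsilon$ to $f$, add $\varepsilon'I$ to each $L_i$, and set $S=L$. Then

$$\mathcal D_L\le-\varepsilon(|e|^2+|d|^2)+\varepsilon'(p|\tilde u|^2-|\vartheta|^2).$$

The right side is negative definite for small $\varepsilon'>0$. Now let $\varepsilon\to0$. ∎

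Summing (5) shows that an $h$-certificate gives a static controller with horizon $h$ and $J^2\le\alpha$. For a normalized plant, (5) also shows that this controller is stabilizing.

## 3 Bounds on the Certified Level

### 3.1 Mixing and Restarting Certificates

In this subsection, $E$ is any quadratic form with $E\ge|z|^2$. Condition (A) with $(\vartheta,d)=0$ then forces $X\succ I$.

**Lemma 2.** *If $I+M_j\to_{f^{(j)}}X_j^+$ for each $j$, then*

$$I+\langle M_j\rangle\to_{\langle f^{(j)}\rangle}\langle X_j^+\rangle.$$

*The new multipliers are the parallel sums of the given ones.*

**Proof.** Parallel sums preserve the order $L_i\preceq S_i$. Decompose $z$, each $\vartheta_i$, and $d$ optimally in (1), using $M_j$, the given multipliers, and $f^{(j)}I$, respectively. Apply (A) to the $j$th pieces to obtain $u_j$, taking $u_j=0$ if these pieces vanish. Put $u=\sum_j\sqrt{w_j}\,u_j$.

Write $\mathcal D_L$ in terms of $M=X-I$ and $E-|z|^2$. Each negative term equals the sum of its counterparts over $j$. Each positive term is at most the corresponding sum: use (1) for $z^+$ and $\tilde u$, and (2) for $E-|z|^2$. This proves (A). The same argument with $z=0$, $u=0$, and the multipliers $S$ proves (B). ∎

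Fix an $n$-certificate with $X_0\preceq\kappa I$, and put $M_j=X_j-I$. The next lemma sends a fraction $1-\theta$ of the state back to the start of this certificate at each step.

**Lemma 3.** *There are parallel sums $\bar M=\langle M_j\rangle$ and $\bar X^+=\langle X_{j+1}\rangle$ with either one of the following properties.*

- *(a) $I+\bar M\to_{\kappa f}I+\bar M$ and $\bar M\preceq\kappa M_0$.*
- *(b) $I+\bar M\to_{2f}\bar X^+$ and, for all $z$ and $r$,*
$$|z+r|^2_{\bar M}+|z|^2\le|z|^2_{\bar X^+}+4\kappa|r|^2_{M_0}.\tag{6}$$

**Proof.** Use the weights $w_j=W(1-\theta^2)\theta^{2j}$, $j\ge0$. Lemma 2 gives $I+\bar M\to_{f/W}\bar X^+$, and clearly $\bar M\preceq M_0/w_0$.

Let $z=\sum_j\sqrt{w_j}\,\zeta_j$ be the optimal decomposition for $\bar X^+$. By (2),

$$|z|^2_{\bar X^+}\ge\sum_j|\zeta_j|^2_{M_{j+1}}+|z|^2/W.$$

Also, $z+r=\sum_j\sqrt{w_{j+1}}\,\zeta_j+\big((1-\theta)z+r\big)$. Using this decomposition in (1) gives

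$$|z+r|^2_{\bar M}+|z|^2/W\le|z|^2_{\bar X^+}+w_0^{-1}|(1-\theta)z+r|^2_{M_0}.\tag{7}$$

For (a), take $\theta=1-1/\kappa$ and $1/W=2-1/\kappa\le\kappa$. Then $w_0=1/\kappa$. At $r=0$, the last term of (7) is at most $(1-1/\kappa)|z|^2$. Hence $I+\bar M\preceq\bar X^+$.

For (b), take $1-\theta=1/(2\kappa-1)$ and $W=1/2$. Then $w_0=(1-\theta)^2(\kappa-1)+(1-\theta)/2$. By Cauchy–Schwarz, the last term of (7) is at most $|z|^2+(4\kappa-2)|r|_{M_0}^2$. ∎

**Proposition 1.** *Let $\varepsilon_h=\min\{\kappa-1,\ 2\pi^2\kappa^2/h^2\}$, with $\varepsilon_0=\kappa-1$. There is a sequence $\tilde X_k=I+\tilde M_k$, constant for $k\ge h$, such that*

$$\tilde X_k\to_{(1+\varepsilon_h)f}\tilde X_{k+1},\qquad\tilde M_0\preceq(1+\varepsilon_h)M_0.$$

*Common positive semidefinite lower bounds on the $M_j$, or on the multipliers, remain valid for the new sequence.*

**Proof.** Lemma 3(a) gives the bound $\kappa-1$. For the other bound, let $h\ge1$, take $\bar M$ and $\bar X^+$ from Lemma 3(b), and put

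$$\phi=\frac{\pi}{2h},\qquad\rho=4\kappa^2\phi^2,\qquad\lambda=\frac1{1+2\rho}.$$

Let $c_k$ and $s_k$ be the cosine and sine of $\phi\min\{k,h\}$. With the weights $\lambda(c_k^2,s_k^2,\rho)$, define

$$\tilde M_k=\langle M_k,M_n,\bar M\rangle,\qquad Y_k=\langle X_{k+1},X_n,\bar X^+\rangle.$$

The state thus passes gradually from the given certificate to its stationary tail, and the third component absorbs the mismatch. The sequence $\tilde M_k$ is constant for $k\ge h$, and $\tilde M_0\preceq M_0/\lambda$. Lemma 2 gives $I+\tilde M_k\to_{f/\lambda}Y_k$. Since $1/\lambda=1+2\pi^2\kappa^2/h^2$, it remains to prove that $Y_k\succeq I+\tilde M_{k+1}$.

By (1), any $z$ can be written as $z=c_k\zeta_1+s_k\zeta_2+\zeta_3$ with

$$\lambda|z|^2_{Y_k}=|\zeta_1|^2_{X_{k+1}}+|\zeta_2|^2_{X_n}+\rho^{-1}|\zeta_3|^2_{\bar X^+}.$$

Put $v=c_k\zeta_1+s_k\zeta_2$ and $v'=-s_k\zeta_1+c_k\zeta_2$. Then

$$z=c_{k+1}\zeta_1+s_{k+1}\zeta_2+(\zeta_3+r),$$

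where $r=(1-\cos\phi)v-(\sin\phi)v'$ for $k<h$, and $r=0$ otherwise. Applying (1) to this decomposition and then using (6) gives

$$\lambda\big(|z|^2_{Y_k}-|z|^2_{\tilde M_{k+1}}\big)\ge|v|^2+|v'|^2+\frac{|\zeta_3|^2}{\rho}-\frac{4\kappa(\kappa-1)}{\rho}|r|^2.\tag{8}$$

We have $(1-\cos\phi)^2(1+1/\rho)+\sin^2\phi\le\phi^2+\phi^4/(4\rho)$, so Cauchy–Schwarz gives

$$|r|^2\le\Big(\phi^2+\frac{\phi^4}{4\rho}\Big)\Big(\frac{\rho}{1+\rho}|v|^2+|v'|^2\Big).$$

Moreover,

$$4\kappa(\kappa-1)\Big(\phi^2+\frac{\phi^4}{4\rho}\Big)\le\Big(4\kappa^2-4\kappa+\frac14\Big)\phi^2\le\rho.$$

The right side of (8) is therefore at least

$$\frac{|v|^2}{1+\rho}+\frac{|\zeta_3|^2}{\rho}\ge\frac{|v+\zeta_3|^2}{1+2\rho}=\lambda|z|^2.$$

Finally, every $\tilde M_k$ and every new multiplier is a parallel sum of total weight at most one. Common lower bounds are thus inherited. ∎

### 3.2 Main Result

For a detectable plant, let $\nu$ be a number for which there are $Y$ and $\ell\ge0$ with $I\preceq Y\preceq\nu I$ and

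$$E':=\nu(|e|^2+|d|^2)+|z|_Y^2-|z^+|_Y^2-\sigma_{\ell I}\ \ge\ |z|^2\quad\text{for all }(z,u,\vartheta,d).\tag{9}$$

This is a linear matrix inequality in the open-loop data, and it is feasible because $A$ is constant. Indeed, choose $F$ so that $A_F=A+FC_e$ is Schur stable, and solve $A_F^TYA_F-Y=-2I$. Both $|C_ez|$ and $|u|$ are bounded by multiples of $|e|$. Hence, for some $\ell$,

$$|z^+|_Y^2\le|z|_Y^2-|z|^2+\ell(|e|^2+|d|^2+|\vartheta|^2),$$

and (9) follows for large $\nu$.

**Theorem 1.** *Let $h\ge0$, and omit the second term of each minimum when $h=0$. Every normalized plant satisfies*

$$\gamma_h^2-\gamma_*^2\le\min\Big\{(\gamma_*^2-a)^2,\ \frac{2\pi^2\gamma_*^6}{h^2}\Big\}.\tag{10}$$

*Every detectable plant satisfies, with $\kappa_*=\nu(\gamma_*^2+1)$,*

$$\gamma_h^2-\gamma_*^2\le(\gamma_*^2+a+1)\min\Big\{\kappa_*,\ \frac{2\pi^2\kappa_*^2}{h^2}\Big\}.\tag{11}$$

**Proof.** Take a certificate of any horizon, with cost $\alpha$.

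In the normalized case, each $\alpha_i$ exceeds one, so Proposition 1 applies with $\kappa=\alpha-a+1$. It gives an $h$-certificate of cost $a+(1+\varepsilon_h)(\alpha-a)$. Letting $\alpha\to\gamma_*^2$ proves (10).

In the detectable case, put

$$X_k'=\nu X_k+Y,\qquad L_i'=\nu L_i+\ell I,\qquad S_i'=\nu S_i+\ell I,\qquad f'=\nu(f+1).$$

With $E'$ in place of $E$, the form $\mathcal D$ for these data is exactly $\nu$ times the original one. Apply Proposition 1 with $\kappa=\nu(\alpha+1)$, and then invert the substitution.

For some $\eta>0$, all $X_k'-I$ dominate $Y-I+\eta I$, and all multipliers dominate $(\ell+\eta)I$. These bounds are inherited, so the inverse substitution gives positive definite matrices. The resulting $h$-certificate satisfies

$$\tilde X_0\preceq(1+\varepsilon_h)X_0+\varepsilon_hI,\qquad\tilde f=(1+\varepsilon_h)f+\varepsilon_h.$$

Its cost is at most $\alpha+\varepsilon_h(\alpha+a+1)$, which proves (11). ∎

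**Remark 1.** For a normalized plant, any $h\ge\pi\gamma_*^2/\sqrt\varepsilon$ gives $\gamma_h\le(1+\varepsilon)\gamma_*$. A single solution of (4) also limits what all longer horizons can achieve, since $\gamma_*^2\ge\gamma_h^2-2\pi^2\gamma_h^6/h^2$.

## 4 Dynamic Stationary Controllers

Under exact state measurement, the dynamic synthesis conditions of [1] reduce to the static conditions (4). Memory nevertheless improves the worst-case order of the actual level.

**Theorem 2.** *Every normalized plant has a finite-dimensional, internally stabilizing, dynamic stationary controller with $J\le15\gamma_*^{3/2}$.*

**Proof.** Take an $n$-certificate with $n\ge1$, cost $\alpha$, and gains $K_j$ from Lemma 1. Apply Lemma 3(b) with $\kappa=\alpha$. Let $\bar X=I+\bar M$, and let $\bar K$ be the gain for $\bar X\to_{2f}\bar X^+$. By (6), $\bar X\preceq\bar X^+$.

Diagonalize $X_0$ and $\bar X$ simultaneously. Let $\Pi$ be the spectral projector of $X_0^{-1}\bar X$ for the eigenvalues above $\sqrt\alpha$. Then

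$$|\Pi z|_{X_0}^2\le\min\{|z|_{X_0}^2,\ \alpha^{-1/2}|z|^2_{\bar X}\},\qquad|(I-\Pi)z|^2_{\bar X}\le\sqrt\alpha\,|z|_{X_0}^2.$$

Write (3) as $z_{k+1}=Az_k+B_u(\delta_k)u_k+B_d(\delta_k)d_k$. The controller can compute

$$\omega_0=z_0,\qquad\omega_{k+1}=z_{k+1}-Az_k-B_u(\delta_k)u_k=B_d(\delta_k)d_k.$$

Inequality (5) at $z=0$ gives $|\omega_{k+1}|^2_{\bar X}\le2f|d_k|^2$. Thus

$$|\Pi\omega_0|^2_{X_0}\le\alpha,\qquad D^2:=\sum_{t\ge1}|\Pi\omega_t|^2_{X_0}\le2\sqrt\alpha.$$

*The controller.* For each $t$, let $(z_k^t,u_k^t,e_k^t)_{k\ge t}$ be the undisturbed response with $z_t^t=\Pi\omega_t$ and $u_k^t=K_{k-t}(\delta_k)z_k^t$. With $\theta=1-1/\alpha$, set

$$(z_k',u_k',e_k')=\sum_{t\le k}\theta^{k-t}(z_k^t,u_k^t,e_k^t),\qquad u_k=u_k'+\bar K(\delta_k)(z_k-z_k').$$

The controller stores the one-step prediction and the responses, indexed by their age $k-t$. All responses of age at least $n$ use the same gain, so only their discounted sum is needed. The controller is therefore stationary and finite-dimensional, and its initial state is zero.

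*Performance.* By (5), $\|z^t\|\le\|e^t\|\le|\Pi\omega_t|_{X_0}$. Put $g_k=\sum_{t\le k}\theta^{k-t}z^t_{k+1}$. Separate the term $t=0$, and apply Cauchy–Schwarz to the other terms using $\sum_j\theta^{2j}\le\alpha$. This gives

$$\|e'\|,\ \|g\|\le\sqrt\alpha+\sqrt\alpha\,D\le2.5\,\alpha^{3/4}.$$

Let $\bar z=z-z'$ and $\bar e=e-e'$. Then $\bar z_0=(I-\Pi)z_0$ and $\bar z_{k+1}=\bar z_k^++r_k$, where

$$\bar z_k^+=(A+B_u\bar K)\bar z_k+B_dd_k,\qquad r_k=g_k/\alpha-\Pi\omega_{k+1}.$$

Since $I\preceq X_0\preceq\alpha I$,

$$\|r\|\le\Big(\sum_k|r_k|_{X_0}^2\Big)^{1/2}\le\frac{\|g\|}{\sqrt\alpha}+D\le4\alpha^{1/4}.$$

Combining (5) with (6) and summing over $k$ gives

$$|\bar z_0|^2+\|\bar z^+\|^2+\sum_k\big(|\bar e_k|^2-|\bar z_k|^2\big)\le|\bar z_0|_{\bar X}^2+2f+64\alpha^{3/2}\le67\alpha^{3/2}.$$

All summands are nonnegative, so the triangle inequality gives $\|\bar e\|\le\sqrt{67}\,\alpha^{3/4}+\|r\|$. Hence $J\le14.7\,\alpha^{3/4}$, and we choose $\alpha$ close enough to $\gamma_*^2$.

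*Stability.* If $d=0$, then $\omega_k=0$ for $k\ge1$, whatever the initial controller state. The stored responses decay exponentially, and they drive the exponentially stable recursion for $\bar z$. ∎

## 5 Extremal Examples

**Theorem 3.** *There is an absolute constant $c>0$ such that the following statements hold. All plants are normalized, and $a=1$ in parts 2–4.*

1. *For $\alpha>a$, the supremum of $\gamma_0^2$ over plants with $\gamma_1^2\le\alpha$ is $\alpha+(\alpha-a)^2$.*
2. *For $\alpha\ge1$ and $h\ge0$, there is a plant with $\gamma_*^2\le\alpha$ on which every stabilizing static controller with horizon $h$ has $J^2\ge c\alpha^3/(\alpha+h^2)$.*
3. *For $\alpha\ge12$ and $h\ge0$, there is a plant with $\gamma_*^2\le\alpha$ and $\gamma_h^2-\gamma_*^2\ge c\alpha^3/(\alpha+h^2)$.*
4. *For $\alpha\ge12$, there is a three-state plant with $\gamma_*^2\le\alpha$ on which every dynamic stationary controller has $J\ge c\alpha^{3/4}$.*

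In parts 2–4, scaling up $e$ makes $\gamma_*^2=\alpha$ and preserves the lower bounds. The right side of (10) is at most $21\gamma_*^6/(\gamma_*^2+h^2)$, so part 3 matches it for every horizon.

The four subsections below prove the four parts. Throughout, $\theta=1-1/\kappa$, and upper bounds come from weak certificates with diagonal $X_k$. A multiplier "on" an input has a single nonzero entry, in the diagonal position of that input. We repeatedly use the Cauchy–Schwarz bound

$$P^+(\theta x+\beta\vartheta)^2+qx^2\le Px^2+\ell\vartheta^2\quad\text{if}\quad P>q,\quad\frac{\theta^2}{P-q}+\frac{\beta^2}{\ell}\le\frac1{P^+}.\tag{12}$$

### 5.1 The Exact Stationary Gap

The upper bound in part 1 follows from (10). For the lower bound, let $\kappa=\alpha-a+1$, and first take $a=1$. Consider

$$x^+=\theta x+\sqrt\theta\,\delta u,\qquad y^+=0,\qquad e=(x,\,y,\,G(u-y)).$$

Use the feedback $u=y$. For $P>1/(1-\theta^2)$, inequality (12) holds with $q=1$, $P^+=P$, and some large $\ell$. Thus $X_1=\operatorname{diag}(P,1+\ell)$ is a stationary tail. At time zero, take the multiplier $\ell_0=P(\theta^2+\theta)$ and $X_0=(1+\ell_0)I$. As $P\downarrow1/(1-\theta^2)$, the cost tends to $\kappa$. Hence $\gamma_1^2\le\kappa$.

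Now suppose that $X\to_fX$ with multiplier $L$. Apply (A) at $z=(1,0)$ and $\vartheta=(1-\theta)/\sqrt\theta$. Here $z^+=z$, so $L>\kappa(\kappa-1)$. At $z=(0,1)$ and $\vartheta=0$, condition (A) gives

$$X_{yy}>1+\min_u\{Lu^2+G^2(u-1)^2\}=1+(L^{-1}+G^{-2})^{-1}.$$

As $G\to\infty$, the resulting lower bound on $\gamma_0^2$ tends to $\kappa+(\kappa-1)^2$.

For $a>1$, append $a-1$ scalar states that reset to zero, appear in $e$, and have their own initial blocks. Both bounds increase by $a-1$. This proves part 1. ∎

### 5.2 The Actual Level of Static Controllers

Suppose that $\sqrt\kappa\le h\le10^{-6}\kappa$, and put

$$m=\frac{\kappa}{h+3},\qquad\beta^2=\frac1{12h},\qquad\mu=\frac{48}{\kappa\beta},\qquad G=\frac1{2\mu},\qquad G'=\frac{64G\sqrt m}{\mu}.$$

Then $m\le h$, $\mu<1$, and $G^2=\kappa^2/(110592\,h)\ge9\kappa$. The state is $z=(x,v,y_0,\dots,y_h)$, and

$$\begin{gathered}
x^+=\theta x+\beta\delta^{[1]}u_2,\qquad v^+=u_1,\qquad y_0^+=0,\qquad y_1^+=\sqrt m\,y_0,\\
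y_{j+1}^+=y_j\quad(1\le j\le h-2),\qquad y_h^+=y_{h-1}+\mu\delta^{[2]}u_3,\\
e=\big(z,\ G(u_1-y_h),\ G'(u_2-v),\ G'(u_3-x)\big).
\end{gathered}$$

The choice $u_1=y_h$ avoids the penalty $G$, but it closes a loop that is unstable if it stays closed.

**A nonstationary certificate.** Use $u_2=v$ and $u_3=x$. Take $u_1=y_h$ for $k\le h$, and $u_1=0$ afterwards. Put the multiplier $1$ on $u_3$ in channel 2, and $\ell_k$ on $u_2$ in channel 1, where

$$\ell_k=\kappa\quad(k\le h),\qquad\ell_{h+1}=\kappa/m,\qquad\ell_k=2\beta^2\kappa^2\quad(k\ge n:=h+2).$$

Then $\sum_{k<n}\beta^2/\ell_k\le1/(4\kappa)$. Define the $x$-entry $P_k$ of $X_k$ by

$$\frac1{P_k}=\frac1{4\kappa}+\sum_{j<k}\frac{\beta^2}{\ell_j}\quad(k<n),\qquad P_k=2\kappa\quad(k\ge n).\tag{13}$$

Since $P_k\ge2\kappa$, we have $\theta^2/(P_k-2)\le\theta/P_k$. Thus (12) holds at every step with $q=2$, which covers the state penalty and the multiplier on $u_3$.

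Let the $v$-entry be $1+\ell_k$. Let the $y_h$-entry be $Q_{h,k}=2+\ell_{k+1}$ for $k\le h$, and $1+G^2$ afterwards. Define the other entries by

$$Q_{h-1,k}=1+2Q_{h,k+1},\qquad Q_{j,k}=1+Q_{j+1,k+1}\ \ (1\le j\le h-2),\qquad Q_{0,k}=1+mQ_{1,k+1}.$$

Because $Q_{h,k}\le2G^2$,

$$Q_{h,k+1}(y_{h-1}+\mu\vartheta)^2\le2Q_{h,k+1}y_{h-1}^2+\vartheta^2.$$

These entries therefore form a weak certificate. At time zero, $Q_{0,0}=1+3\kappa$ and $Q_{j,0}\le h+3+2\kappa$ for $j\ge1$. Hence $X_0\preceq4\kappa I$ and $\gamma_*^2\le4\kappa$.

**The lower bound.** Consider a stabilizing static controller with horizon $h$. We show that $J^2\ge G^2m/8$, so we may assume $J\le G\sqrt m$. On every admissible trajectory,

$$|u_2-v|\le\mu/64,\qquad|u_3-x|\le\mu/64.\tag{14}$$

Let $k_v$ and $k_y$ be the gains from $v$ and $y_h$ to $u_1$ in $K_h(0)$. At $\delta=0$, the number $k_v$ is a closed-loop eigenvalue, so $|k_v|<1$.

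We claim that $|k_y|\le1/2$. Suppose not. Start with $x=1$ and all other states zero, and hold $\delta=0$ until time $h$. Then $x_h\ge\theta^\kappa\ge1/4$, and all $y_j$ vanish.

Let $t\ge h$ be any time at which $x_t\ge1/4$ and all $y_j$ vanish. Consider the two continuations $\delta_t=(0,\pm1)$, $\delta_{t+1}=0$, marked by the superscripts $(\pm)$. They have the same $x_{t+1}$, so

$$v^{(+)}_{t+2}-v^{(-)}_{t+2}=k_y\mu\big(u_{3,t}^{(+)}+u_{3,t}^{(-)}\big)+k_v\big(v^{(+)}_{t+1}-v^{(-)}_{t+1}\big).$$

By (14), $u_{3,t}^{(\pm)}\ge x_t/2$. One of the four values of $v$ therefore has magnitude at least $\mu x_t/8$. Follow the corresponding continuation until that value appears, and then apply $\delta=(\operatorname{sign}v,0)$. At the next instant, all $y_j$ vanish again, and (14) gives

$$x\ge\theta^3x_t+\beta\mu x_t/16=(\theta^3+3/\kappa)x_t\ge x_t.$$

Repeating this makes $\|e\|$ infinite, which proves the claim.

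Now start with $y_0=1$ and all other states zero, and hold $\delta=0$. The state $y_h$ equals $0$ at time $h-1$ and $\sqrt m$ at time $h$. Moreover, $u_{1,h}=k_y\sqrt m+k_vu_{1,h-1}$. Hence

$$|u_{1,h}-\sqrt m|+|u_{1,h-1}|\ge\sqrt m/2.$$

It follows that $J^2\ge G^2m/8$, which is at least an absolute multiple of $\kappa^3/h^2$.

For general $\alpha$ and $h$, put $\kappa=\alpha/4$ and $h'=\max\{h,\lceil\sqrt\kappa\rceil\}$, so that $h'^2\le\alpha+h^2$. If $h'\le10^{-6}\kappa$, use the plant above with $h'$ in place of $h$. Otherwise $\alpha^3/(\alpha+h^2)$ is at most an absolute multiple of $\alpha$, and the plant $z^+=0$, $e=(\sqrt\alpha\,z,u)$ suffices. This proves part 2. ∎

### 5.3 Long Horizons

**Proposition 2.** *For $\kappa\ge4$ and every integer $h\ge\kappa$, there is a normalized plant with $a=p=1$ such that*

$$\gamma_0^2=\dots=\gamma_h^2=3\kappa,\qquad\gamma_{h+1}^2\le3\kappa-\frac{\kappa^3}{37h^2}.$$

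**Proof.** Let $G^2=2(\kappa-1)$ and $\beta=G/\kappa$. With state $z=(x,v,y_0,\dots,y_h)$ and disturbance components $d_0,\dots,d_{h-1}$, take

$$\begin{gathered}
x^+=\theta x+\beta\delta u,\qquad v^+=y_0^+=0,\qquad y_{j+1}^+=\theta y_j+d_j/\sqrt\kappa\quad(0\le j<h),\\
e=\big(z,\ G(u-y_h),\ \sqrt\kappa\,y_0,\ \sqrt{2\kappa-1}\,v\big).
\end{gathered}$$

*Lower bound.* Given an $h$-certificate, let $Q_j$ be the diagonal entry of $X_j$ at $y_j$. Apply the two tests of Section 5.1 to the tail, with $d=0$ and with $\vartheta$ supported on the control coordinate. They give $L_{uu}>\beta^2\kappa^2=G^2$ and $Q_h>1+G^2/2=\kappa$.

At time $j<h$, apply (A) with $y_j=1$, $d_j=1/\sqrt\kappa$, and all other entries of $(z,\vartheta,d)$ zero. This gives $Q_j>Q_{j+1}+1-f/\kappa$, with an additional $\kappa$ on the right when $j=0$. Thus

$$\alpha_1>2\kappa+h(1-f/\kappa).$$

The state $v$ also forces $\alpha_1>2\kappa$. Use the first bound if $f<\kappa$, recalling that $h\ge\kappa$, and the second bound otherwise. In both cases, $\alpha_1+f>3\kappa$.

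*Upper bound.* Put $P(s)=\kappa/(1+s)$. With $q=1$, $P=P(s)$, $P^+=P(s^+)$, and $\beta^2/\ell=(1+\eta)/\kappa^2$, the condition in (12) becomes

$$s^+\ge s+\frac{s^2}{\kappa-1-s}+\frac\eta\kappa.$$

For $|s|<1$, it therefore suffices that

$$s^+-s\ge(2s^2+\eta)/\kappa.\tag{15}$$

Let $0\le\tau\le\kappa/(6h)$ and $f=\kappa/(1+\tau^2)$. Put the multiplier $\ell_k=G^2/(1+\eta_k)$ on $u$, where $\eta_h=2\tau$ and $\eta_k=-\tau$ otherwise. Choose the entries of $X_k$ as follows.

- For $x$, take $P(-\tau)$ when $k\le h$, and $P(0)$ afterwards.
- For $v$, take $2\kappa$.
- For $y_j$, take $P(j\tau/(2h))$ when $j=k$, and $P(j\tau/(2h)-\tau)$ otherwise. Add $\kappa$ when $j=0$.

For $x$, condition (15) follows from $2\tau^2\le\tau$ and $(2\tau^2+2\tau)/\kappa\le\tau$. Along the chain of $y_j$, the disturbance plays the role of $\vartheta$, with $\eta=\tau^2$. There, (15) follows from $\tau/(2h)\ge3\tau^2/\kappa$.

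Choose $u$ to minimize $\ell_ku^2+G^2(u-y_h)^2$. The $y_h$-entry must then be at least $1+(\kappa-1)/(1+\eta_k/2)$. This holds because

$$1+\frac{\kappa-1}{1-\tau/2}\le P(-\tau/2),\qquad1+\frac{\kappa-1}{1+\tau}\le P(\tau/2).$$

We have obtained a weak $(h+1)$-certificate with $X_0\preceq2\kappa I$ and cost $2\kappa+\kappa/(1+\tau^2)$. For $\tau=0$, it is stationary and has cost $3\kappa$. For $\tau=\kappa/(6h)$, its cost is $3\kappa-\kappa^3/(36h^2+\kappa^2)$. ∎

The sequence $\gamma_h$ can thus stay constant for arbitrarily long and then decrease. Stopping when a longer horizon brings no improvement does not establish optimality.

To prove part 3, let $c_1$ be the constant obtained for part 2. That plant has $\gamma_h^2\ge c_1\alpha^3/(\alpha+h^2)$. If this quantity is at least $2\alpha$, the gap $\gamma_h^2-\gamma_*^2$ is at least half of it. Otherwise $\alpha^2<2(\alpha+h^2)/c_1$. In that case, use Proposition 2 with $\kappa=\alpha/3$ and $h'=\max\{h,\lceil\kappa\rceil\}$, noting that $h'^2\le(1+2/c_1)(\alpha+h^2)$. ∎

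### 5.4 The Actual Level of Dynamic Controllers

Let $\kappa=\lfloor\alpha/6\rfloor\ge2$, and put

$$T=2\kappa,\qquad\beta^2=1/8,\qquad G=\kappa^{3/4},\qquad\mu=\kappa^{-1/4},\qquad G'=8G\sqrt T/\mu.$$

Consider

$$x^+=\theta x+\beta\delta u_2,\qquad v^+=u_1,\qquad y^+=\mu d,\qquad e=\big(z,\ G(u_1-y),\ G'(u_2-v)\big).$$

Use $u_2=v$, with $u_1=y$ at time zero and $u_1=0$ afterwards. On $u_2$, put the multipliers $\ell_0=\ell_1=\kappa$ and $\ell_k=2\beta^2\kappa^2$ for $k\ge2$. Take the $x$-entry from (13) with $n=2$, and let the $v$-entry be $1+\ell_k$. Let the $y$-entry be $2+\kappa$ at time zero and $1+G^2$ afterwards. With $f=\mu^2(1+G^2)\le2\kappa$, this is a weak certificate. Hence $\gamma_*^2\le6\kappa\le\alpha$.

Suppose that a dynamic stationary controller has $J\le G/2$. The initial state $y=1$ shows that its feedthrough $D_y(\delta)$ from $y$ to $u_1$ is at least $1/2$ for every $\delta$.

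Now start at rest, and choose $\delta_k=\pm1$ so that $\delta_kv_k=|v_k|$. Then $\delta_{k+1}$ does not depend on $d_k$, and

$$v_{k+2}=D_y(\delta_{k+1})\mu d_k+(\text{terms independent of }d_k).$$

We can therefore choose $d_k=\pm T^{-1/2}$ successively for $k<T$, and $d_k=0$ later, so that $|v_j|\ge\mu/(2\sqrt T)$ for $2\le j\le T+1$. Since $|u_2-v|\le G/G'$, for $\kappa+2\le k\le2\kappa+1$ we obtain

$$x_k\ge\beta\kappa(1-\theta^{k-2})\frac{\mu}{2\sqrt T}-\beta\kappa\frac{G}{G'}\ge\frac{\beta\kappa\mu}{8\sqrt T}.$$

These $\kappa$ instants give $J\ge\kappa^{3/4}/32$. The same bound is immediate if $J>G/2$. This proves part 4. ∎

## 6 Limitations

The benchmark $\gamma_*$ is the best level certified by (4), and it may exceed the optimum over all controllers. For $h\gg\gamma_*^2$, the matching $h^{-2}$ lower bound concerns the certified gap only. The constant $c$ has not been optimized. The plants in Sections 5.2 and 5.3 grow in dimension, so better bounds may hold when the dimension is fixed.

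The extremal plants have the form (3), but their outputs couple states and inputs, and they are not derived from particular nonlinear systems. Sharpness of (11) is not claimed. Output feedback, parameter rate bounds, and lifting errors are not treated.

## 7 Conclusion

For normalized lifted LPV plants, the stationary certified level is at most the square of the best nonstationary one, and its exact worst case is $\gamma_0^2=\gamma_*^2+(\gamma_*^2-a)^2$. A horizon of order $\gamma_*^2/\sqrt\varepsilon$ always gives relative accuracy $\varepsilon$, and some plants need this order when $\varepsilon$ is small. The benefit also appears in actual performance, where the worst-case exponent is $2$ for static stationary linear feedback and $3/2$ for dynamic stationary linear feedback. The best dependence on the horizon in a fixed dimension remains open.
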